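# STEERING DITHERED ADAM: PRECISION COMPLEXITY FOR UNKNOWN CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dithered Adam, every stored quantity receives a mean-zero error, and a policy controls only the width of each write. On separable strongly convex objectives, observing these errors is known to give no advantage in order over a predetermined schedule. We show that without strong convexity the advantage is exponential. On smooth Lipschitz convex objectives in fixed dimension $d$, exact Adam and all predetermined schedules need $\Omega(1/\varepsilon)$ iterations to reach expected excess objective $\varepsilon$. A causal policy that is not told the objective needs only polylogarithmically many. Under a step-size condition and two conditions on the error scales, we determine the optimal orders. For $d=1$, the shortest feasible horizon is $\Theta(\log(1/\varepsilon))$, and the minimax cumulative precision at horizon $T$ is $\Theta(T+\log^2(1/\varepsilon))$. For every $d\ge2$, these become $\Theta(\log^2(1/\varepsilon))$ and $\Theta(T+\log^3(1/\varepsilon))$. The upper bound uses the second-moment width to turn unbiased first-moment errors into a drift toward any chosen point. The lower bound holds for all optimizer parameters and error scales.

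## 1 INTRODUCTION

Analyses of low-precision training usually measure how much is lost relative to exact arithmetic. Anonymous (2026) poses this as a complexity question for Adam (Kingma & Ba, 2015). Four writes per iteration receive uniform dither, a causal policy selects their widths, and the cost is the sum of the widths. For a known separable strongly convex objective, the optimal cost is $\Theta(T+\log^2(1/\varepsilon))$. A predetermined schedule attains it, so the right to observe errors does not change the order.

On those objectives, exact Adam already converges linearly. It is less clear what a causal policy can do when exact Adam is slow. Every error has conditional mean zero, so widths appear unable to move the expected iterate. This intuition is correct for momentum with a fixed denominator.

It fails for Adam because of the order of the writes. The second-moment width is selected after the first-moment error is revealed, and the second moment determines how far that error moves the parameter. A policy can therefore pass favorable errors and suppress unfavorable ones. It must still discover which direction is favorable, using only gradients at points that the iterate reaches.

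**Central question.** Can a policy that chooses only write widths make Adam outperform exact arithmetic on an unknown convex objective, and how many iterations and bits does the best such policy need?

We make three contributions.

1. **A policy that steers by precision.** We construct a constant-length block of widths that moves the iterate toward a chosen target in expectation. Whenever the gradient is strong enough to defeat this motion, it separates the target from the minimizers. This gives a cutting-plane method inside the unmodified recursion, with cost $O(T+\log^3(1/\varepsilon))$, or $O(T+\log^2(1/\varepsilon))$ when $d=1$.
2. **Matching lower bounds for all causal policies.** Both exponents are optimal. In two dimensions, the minimizer can be hidden along a narrow diagonal valley. Coordinatewise errors cannot redirect the iterate along the valley without also pushing it out. The policy must return $\Omega(\log(1/\varepsilon))$ times, at a cost of $\Omega(\log^2(1/\varepsilon))$ bits each.
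3. **An exponential separation.** Exact arithmetic and predetermined schedules need $\Omega(1/\varepsilon)$ iterations, even when the objective is known. So does every causal policy if Adam's denominator is held fixed.

### 1.1 Related Work

**Precision allocation.** The closest work is Anonymous (2026), from which we take the numerical oracle and the cost. Its lower bound rests on the principle that one write can concentrate the state by only a constant factor. We use the same principle. That paper's density estimate conditions on the second-moment projection being inactive, an exponentially unlikely event. We need a high-probability estimate that includes the projection, and we prove one by a different method. Yan et al. (2021) vary gradient precision under an error constraint, and Tang et al. (2026) give precisions that preserve Adam's convergence rate. Wang & Mahoney (2026) prove matching risk bounds for stochastically rounded SGD with schedules chosen before training.

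**Bias from second-moment rounding.** B. Li et al. (2023) identify the large updates caused by rounding a second moment to zero. H. Li et al. (2026) show that unbiased rounding of the second moment biases the preconditioner, and design a rule that limits the effect. Our policy triggers this effect selectively.

**Control through noise.** Variance control can localize a martingale (Gurel-Gurevich et al., 2013), and multiplicative noise can stabilize an equilibrium (Hitczenko & Medvedev, 2015). Converting observed fluctuations into drift is the idea behind feedback ratchets (Cao et al., 2004). Shumailov et al. (2021) steer SGD through another indirect choice, the order of the data.

**Cutting planes.** We use the center-of-gravity method (Levin, 1965; Newman, 1965) and nested hard functions in the style of Nemirovski & Yudin (1983). Keeping a candidate until observations refute it also appears in adaptive control (Ho et al., 2021). With freely chosen queries, the oracle complexity in fixed dimension is $\Theta(\log(1/\varepsilon))$. Our $\Omega(\log^2(1/\varepsilon))$ horizon bound reflects the additional difficulty of reaching the query points.

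## 2 DITHERED ADAM AND MINIMAX PRECISION COMPLEXITY

This section recalls the numerical model, introduces the objective class, and states the results.

### 2.1 Numerical oracle and causal policies

Logarithms have base two, and $\|\cdot\|$ is the Euclidean norm. Fix $d\ge1$ and $L,G,R>0$. Let $\mathcal F_d$ consist of the differentiable convex functions $f:\mathbb R^d\to\mathbb R$ that have an $L$-Lipschitz gradient, satisfy $\|\nabla f\|\le G$, and have a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.

**Dithered Adam.** Fix $\eta,\sigma>0$ and $\beta_1,\beta_2\in(0,1)$, and put $\gamma_i=1-\beta_i$. We absorb both bias corrections into

$$\alpha_t(v)=\frac{\eta}{(1-\beta_1^t)\big(\sigma+\sqrt{v/(1-\beta_2^t)}\big)}.$$

Starting from $x_0=m_0=v_0=0$, the coordinatewise recursion is

$$\begin{aligned} g_t&=\nabla f(x_{t-1})+\xi^g_t, & m_t&=\beta_1m_{t-1}+\gamma_1g_t+\xi^m_t,\\ v_t&=[\beta_2v_{t-1}+\gamma_2g_t^2+\xi^v_t]_+, & x_t&=x_{t-1}-\alpha_t(v_t)m_t+\xi^x_t. \end{aligned}\tag{1}$$

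**Write errors.** The writes occur in the order $g,m,v,x$, and by coordinate within each type. Each type $s$ has a fixed scale $r_s>0$. A write of integer width $b^s_{t,i}\ge1$ has radius $\delta^s_{t,i}=r_s2^{-b^s_{t,i}}$. Given the past and this width, its error $\xi^s_{t,i}$ is uniform on $[-\delta^s_{t,i},\delta^s_{t,i}]$.

Constants $c,C>0$ may change between lines. They depend on $d,L,G,R$, the optimizer parameters, and the scales, but not on $f$, $\varepsilon$, $T$, or the policy. The symbol $\asymp$ means equality up to such constants. Since gradients and errors are bounded, every run satisfies

$$\|m_t\|+\|v_t\|+\|x_t-x_{t-1}\|\le C.\tag{2}$$

### 2.2 Minimax complexity and main results

**Definition 1** (Causal policies)**.** A causal policy selects each width from the earlier stored values, widths, and errors, with optional independent randomization. It knows $\varepsilon$, $T$, and the fixed parameters, but is not given $f$.

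Such a policy learns $\nabla f(x_{t-1})=g_t-\xi_t^g$ during iteration $t$. It cannot query other points or replace the output $x_T$. As in Anonymous (2026), its own computation is not charged.

**Definition 2** (Minimax precision complexity)**.** For a causal policy $\pi$ and deterministic horizon $T$, let

$$\mathcal R_T(\pi)=\sup_{f\in\mathcal F_d}\mathbb E[f(x_T)-f^*],\qquad \mathcal B_T(\pi)=\sup_{f\in\mathcal F_d}\mathbb E\sum_{t\le T}\sum_{s,i}b^s_{t,i}.$$

We set $\mathcal C_d(\varepsilon,T)=\inf\{\mathcal B_T(\pi):\mathcal R_T(\pi)\le\varepsilon\}$, with $\inf\emptyset=\infty$.

The upper bound uses the conditions

$$\frac{L\eta}{\sigma}\le\frac1K,\qquad r_m\ge KG,\qquad r_v\ge K(G^2+\sigma^2),\tag{3}$$

where $K$ depends only on $\beta_1,\beta_2$ and is given in (4). The last two conditions say that sufficiently coarse moment formats are available.

**Theorem 1** (Minimax complexity at prescribed horizons)**.** *Let $p=2$ if $d=1$ and $p=3$ if $d\ge2$. Under (3), for all sufficiently small $\varepsilon$ and all $T\ge C\log^{p-1}(1/\varepsilon)$,*

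$$c\left[T+\log^p\frac1\varepsilon\right]\le\mathcal C_d(\varepsilon,T)\le C\left[T+\log^p\frac1\varepsilon\right].$$

*If $T<c\log^{p-1}(1/\varepsilon)$, then $\mathcal C_d(\varepsilon,T)=\infty$. This statement and the lower bound require no condition on the parameters, and the lower bound holds at every horizon.*

Theorem 1 combines Propositions 5 and 8. It immediately gives the following.

**Corollary 2** (Optimized horizons)**.** *Under (3), the shortest feasible horizon is $\Theta(\log^{p-1}(1/\varepsilon))$, and $\inf_T\mathcal C_d(\varepsilon,T)=\Theta(\log^p(1/\varepsilon))$.*

### 2.3 Comparison with predetermined schedules

A schedule is *predetermined* if all its widths are chosen before the run.

**Proposition 3** (Lower bound without feedback through the denominator)**.** *For every sufficiently small $\varepsilon$, there is an $f\in\mathcal F_d$ on which $\mathbb E[f(x_T)-f^*]\le\varepsilon$ forces $T\ge c/\varepsilon$ in each of the following cases:*

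1. *the arithmetic is exact, or the schedule is predetermined;*
2. *the policy is causal, but $\alpha_t(v_t)$ is replaced by $\alpha_t(0)$ in (1).*

*In both cases, the widths may be chosen with knowledge of $f$.*

Appendix C contains the proof. Thus the speedup in Theorem 1 needs both the observed errors and the adaptive denominator.

## 3 A MATCHING STEERING POLICY

We first describe a block of $N$ iterations that moves the iterate toward a target. We then choose the targets by cutting planes.

Put $\nu=\gamma_1^2/2048$. Let $N\ge3$ be the least integer with $\beta_1^{N-2}\le\nu/4$ and $\beta_2^{N-2}\le1/16$, and define

$$A=\frac{3(N+4)}{\nu},\quad K=\max\left\{\frac{A}{2\nu\gamma_1^2},\frac{512}{\gamma_1^4\beta_2^N}\right\},\quad S=\frac{\eta}{\sigma\gamma_1^2},\quad V=\frac{r_v}2.\tag{4}$$

A write *at level* $\rho\le r_s$ uses the largest admissible radius not exceeding $\rho$. This radius is at least $\rho/2$. We fix a sufficiently small constant $\delta_0\le\min\{1,R,G,\gamma_2\sigma^2,r_g,r_m,r_v,r_x\}$.

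**Steering block.** Suppose the block starts after iteration $t$, with target $y$ and level $\delta\le\delta_0$. Define

$$z=x_t-y,\qquad u=\min\{L\|z\|,G\},\qquad \kappa_i=Au\,|z_i|/\|z\|,$$

with $\kappa_i=0$ if $z=0$. Each coordinate $i$ is treated as follows.

1. At iteration $t+1$, write $v$ with one bit. Call the coordinate *armed* if $v_{t+1,i}\in[V/4,V/2]$.
2. At iteration $t+2$, if the coordinate is armed, write $m$ at level $\max\{\kappa_i,\delta\}$. If that error satisfies $z_i\xi^m_{t+2,i}>0$, write $v$ with one bit.
3. Make every other write through iteration $t+N$ at level $\delta$.

An armed coordinate has a large denominator. When its first-moment error points toward the target, the second one-bit write resets $v$ to zero with constant probability.

We measure progress by $Z=\|x_t-y\|+4S\|m_t\|$, and write $Z^+$ for the same quantity at time $t+N$. We also define

$$\omega=\max_{t\le j<t+N}\left[\frac{\|\nabla f(x_j)\|}{L}-\|x_j-y\|\right]_+.$$

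The policy knows $\omega$ when the block ends. It vanishes if $y$ is a minimizer.

**Lemma 4** (Steering)**.** *Assume (3) and $v_{t,i}\le V/4$ for all $i$. Then $v_{t+N,i}\le V/4$ for all $i$. Moreover, there is a random variable $D\ge-Z$ such that*

$$Z^+\le Z+D+C(\omega+\delta),\tag{5}$$

$$|D|\le C\min\{Z,1\},\qquad \mathbb E_tD\le-c\min\{Z,1\},\tag{6}$$

*where $\mathbb E_t$ conditions on the history at the start of the block.*

Appendix B contains the proof.

**Proposition 5** (Upper bound)**.** *Under (3), for all sufficiently small $\varepsilon$ and all $T\ge C\log^{p-1}(1/\varepsilon)$, some causal policy has $\mathcal R_T(\pi)\le\varepsilon$ and total width $O(T+\log^p(1/\varepsilon))$ on every run.*

*Proof.* Let $\Phi(z)=e^{\mu z}-1$ for a small fixed $\mu\in(0,1]$. Property (6) gives $\mathbb E_te^{\mu D}\le1-\frac12c\mu\min\{Z,1\}$. Also, $\Phi(Z)\le e^{\mu Z}\min\{Z,1\}$, so $\mathbb E_t\Phi(Z+D)\le(1-c\mu/2)\Phi(Z)$. Using $\Phi(z+\rho)=e^{\mu\rho}\Phi(z)+\Phi(\rho)$, we obtain a fixed $q<1$ such that, for every sufficiently small deterministic $\rho\ge0$,

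$$\mathbb E_t\Phi(Z+D+\rho)\le q\Phi(Z)+C\rho.\tag{7}$$

We reserve the last $n$ blocks for a search at level $\delta=c\varepsilon$, with $n$ specified below.

**Step 1: Waiting.** Before the search, make fewer than $N$ iterations entirely at level $\delta_0$ to align the blocks. These keep $v_{t,i}\le4G^2+\sigma^2\le V/4$. Then run blocks with target $0$ and level $\delta_0$.

By (2), if $Z$ exceeds a large constant, every point in the block has norm at least $G/L$, so $\omega=0$. Otherwise $Z^+\le C$. Hence (5) and (7) give $\mathbb E_t\Phi(Z^+)\le q\Phi(Z)+C$. The search therefore starts with $\mathbb E\Phi(Z)\le C$, and waiting costs $O(T)$.

**Step 2: Search for $d\ge2$.** Maintain a convex body $\mathcal K$, initially the ball of radius $2R$ about zero. Its centroid is the target $y$. After each block, take one of three actions.

- *Cut* if $\omega>\delta$. Choose $j$ attaining $\omega$, put $a=\nabla f(x_j)$, and intersect $\mathcal K$ with $\{x:\langle a,x-y\rangle\le0\}$.
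- *Freeze* if $\omega\le\delta$ and the block began with $Z\le C_1\delta$. Keep this target for all remaining blocks, and take no further actions.
- *Continue* with the same target otherwise.

Here $C_1$ is a large constant. Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)

$$\langle\nabla f(x),x-x^*\rangle\ge\|\nabla f(x)\|^2/L.\tag{8}$$

At a cut, every $x$ with $\|x-x^*\|\le\delta$ therefore satisfies

$$\langle a,x-y\rangle\le\|a\|\big(\delta+\|x_j-y\|-\|a\|/L\big)<0.$$

Thus $\mathcal K$ always contains a ball of radius $\delta$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). There are consequently at most $C\log(1/\delta)$ cuts.

Let $Z_k$ be the value of $Z$ after $k$ search blocks, measured from the updated target. Put $U_k=\Phi(Z_k)+\delta$ if the policy has not frozen, and $U_k=0$ otherwise. Continuing requires $Z_k>C_1\delta$. By (5), (7), $Z+D\ge0$, and $\Phi(z)\ge\mu z$, a large $C_1$ gives

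$$\mathbb E_t[U_{k+1}\mathbf 1_{\rm continue}]\le q_1U_k,\qquad q_1=(1+q)/2.$$

At a cut, (2) gives $Z_{k+1}\le Z_k+C$, so $U_{k+1}\le C_2U_k/\delta$ for a fixed $C_2\ge1$. Let $n_k$ count the cuts in the first $k$ blocks, and put $\Lambda=2C_2/((1-q_1)\delta)$. Then

$$\mathbb E[U_{k+1}\Lambda^{-n_{k+1}}]\le\frac{1+q_1}{2}\,\mathbb E[U_k\Lambda^{-n_k}].$$

Since $n_k\le C\log(1/\delta)$, some $n=O(\log^2(1/\delta))$ gives $\mathbb EU_n\le\delta^2$. On a run that has not frozen, $f(x_T)-f^*\le G(Z_n+3R)\le CU_n/\delta$. Such runs contribute $O(\delta)$ to the risk.

At a freeze, smoothness gives $\|\nabla f(y)\|\le(2C_1+1)L\delta$. Hence all later blocks have $\omega\le C\delta$. By (5) and (6), the freezing block ends with $Z^+\le C\delta$. Inequality (7) then keeps the conditional expectation of $\Phi(Z)$ below $C\delta$. Since

$$f(x_T)-f^*\le GZ_n+3R\|\nabla f(y)\|,$$

frozen runs also contribute $O(\delta)$.

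**Step 3: Search for $d=1$.** Maintain an interval $\mathcal K$, initially $[-R,R]$, and use its midpoint as the target. After each block, process its queried points in order, writing $a=f'(x_j)$. If $a\ne0$, intersect $\mathcal K$ with $\{x:a(x_j-x)\ge a^2/L\}$. If $a=0$ and $x_j\in\mathcal K$, replace $\mathcal K$ by $\{x_j\}$. By (8), the interval always contains a minimizer.

Let $\ell,\ell^+$ be the old and new lengths, and let $y^+$ be the new midpoint. Every queried point satisfies $|f'(x_j)|\le L|x_j-y^+|$, so

$$\omega\le|y^+-y|\le\ell-\ell^+.$$

By (5), the next value of $Z$, measured from $y^+$, is at most $Z+D+C_3(\ell-\ell^+)+C\delta$. If $Z\le\ell/4$, processing $x_t$ alone gives $\ell^+\le3\ell/4$. Thus $Y=Z+(C_3+1)\ell$ satisfies

$$Y^+\le Y+D'+C\delta,\qquad D'=D-\tfrac{\ell}{4}\mathbf 1_{\{Z\le\ell/4\}}.$$

Because $\ell\le2R$, the pair $(Y,D')$ satisfies (6) with other constants. We choose $\mu$ small enough that (7) also applies to this pair. After $n=O(\log(1/\delta))$ blocks, $\mathbb E\Phi(Y)\le C\delta$. Finally, $f(x_T)-f^*\le GY$.

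In both cases, $\delta=c\varepsilon$ gives risk at most $\varepsilon$. Every search width is $O(\log(1/\varepsilon))$, so the total cost is $O(T+n\log(1/\varepsilon))$. □

If $f$ is known, the search can use $y=x^*$ throughout. Then $\omega=0$, and (7) gives cost $O(T+\log^2(1/\varepsilon))$ in every dimension. The third logarithm is therefore the price of not knowing the objective.

## 4 THE COST OF RETURNING TO A NARROW VALLEY

We now prove the lower bounds, without assuming (3). The first lemma confines all information about the minimizer to a diagonal strip. The second shows that positions in this strip are essentially fixed many iterations in advance.

For small $\varepsilon$, set

$$\lambda=\varepsilon^{1/4},\qquad h=\varepsilon^{1/10},\qquad J=\left\lfloor\tfrac1{50}\log\tfrac1\varepsilon\right\rfloor,\qquad \ell_k=4^{-k}R/2.$$

In particular, $\ell_J\ge\varepsilon^{1/25}R/2$. A string $\theta\in\{-1,1\}^J$ determines nested intervals

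$$I_k=[c_k-\ell_k,c_k+\ell_k],\qquad c_0=0,\qquad c_k=c_{k-1}+\theta_k\ell_{k-1}/2.$$

The two possible children of each interval are disjoint.

We write $x^{(i)}$ for the coordinates of a point $x$. For $d\ge2$, let $w(x)=x^{(1)}-x^{(2)}$ and $\mathcal S=\{x:|w(x)|\le h/2\}$. For $d=1$, let $w(x)=x-c_J$ and $\mathcal S=\mathbb R$.

**Lemma 6** (Hard objectives)**.** *For sufficiently small $\varepsilon$, there are $f_\theta\in\mathcal F_d$ with $\|\nabla f_\theta\|\le2\lambda$ such that:*

1. *if $x\notin\mathcal S$, then $\nabla f_\theta(x)$ does not depend on $\theta$;*
2. *if $x^{(1)}\notin I_k$, then $\nabla f_\theta(x)$ is determined by $x,\theta_1,\dots,\theta_k$;*
3. *if $f_\theta(x)-f_\theta^*\le2\varepsilon$, then $|w(x)|\le h/2$ and $x^{(1)}\in I_J$.*

Appendix A.1 contains the proof.

Put $\bar\rho^2=r_g^2+r_v/\gamma_2$. Fix positive constants with $\alpha_-\le\alpha_t(v)\le\alpha_+$ for all $t\ge1$ and $0\le v\le\bar\rho^2$. A *glide* is a set $\{y_0,y_1,\dots\}\subset\mathbb R$ with

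$$y_{j+1}-y_j=M\beta_1^ja_j$$

for some $M\in\mathbb R$ and $a_j\in[\alpha_-,\alpha_+]$. It describes motion under decaying momentum alone.

**Lemma 7** (Forecast bound)**.** *There is a fixed $c_*>0$ such that the following holds for sufficiently small $\varepsilon$, with $n=\lfloor c_*\log(1/\varepsilon)\rfloor$ and $T\le\log^3(1/\varepsilon)$.*

*For each $t_0\ge0$, there are a random iteration $\tau>t_0$, possibly infinite, and glides $\Gamma,\Gamma'$. The widths and errors through iteration $t_0$ determine $\Gamma$. Those preceding the parameter writes of iteration $t$ determine whether $\tau=t$ and, if so, determine $\Gamma'$.*

*For every $\theta$ and every causal policy, with probability at least $3/4$, all pairs $t_0<t\le\min\{t_0+2n,T\}$ with $|w(x_t)|\le h/2$ satisfy:*

1. *$\delta^x_{j,1}\le\sqrt h$ for all $t_0<j\le t$;*
2. *$x_{t,1}$ is within $\ell_J$ of $\Gamma$ if $t<\tau$, and within $\ell_J$ of $\Gamma'$ if $t\ge\tau$.*

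Appendices A.2 and A.3 contain the proof.

**Proposition 8** (Lower bound)**.** *For sufficiently small $\varepsilon$, every causal policy with $\mathcal R_T(\pi)\le\varepsilon$ satisfies*

$$T\ge c\log^{p-1}(1/\varepsilon),\qquad \mathcal B_T(\pi)\ge c\left[T+\log^p(1/\varepsilon)\right].$$

*Proof.* Since $\mathcal B_T(\pi)\ge4dT$, we may assume $T\le\log^3(1/\varepsilon)$ and need only prove the logarithmic terms. Draw $\theta$ uniformly and run the policy on $f_\theta$.

**Step 1: Revealing digits.** Start with $k=0$ revealed digits. Whenever an iterate $x_t$ lies in $\mathcal S$, repeat the following while $k<J$ and $x_{t,1}\in I_k$: reveal $\theta_{k+1}$ and increase $k$. Let $k_t$ be the count after processing $x_t$.

By Lemma 6, the point $x_t$ and the revealed digits determine $\nabla f_\theta(x_t)$. The run can therefore be generated by drawing each digit when it is revealed. At every stage, the unrevealed digits are conditionally independent and uniform.

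Since children are disjoint, one iterate reveals at most two digits in expectation. By Markov's inequality and Lemma 6, with probability at least $1/2$ we have both $|w(x_T)|\le h/2$ and $k_T=J$. Hence $2(T+1)\ge J/2$.

With probability at least $1/4$, the event in Lemma 7 also occurs. The last $\min\{2n,T\}$ widths $b^x_{j,1}$ are then at least $\log(r_x/\sqrt h)$. This proves both bounds for $d=1$. From now on, $d\ge2$.

**Step 2: A glide reveals few digits.** For a glide $\Gamma$, define

$$X(\Gamma,k)=\#\{l:k\le l<J,\ \operatorname{dist}(\Gamma,I_l)\le\ell_J\}.$$

Fix $\Gamma$ and the first $k$ digits, and let $0\le i<J-k$. Consider the points of $\Gamma$ within $\ell_J$ of $I_k$. They lie in an interval of length $4\ell_k$.

Because a glide is monotone, at most one of these points is followed by a step longer than $4\ell_k$. Geometric decay leaves $O(1+i)$ steps with length between $\ell_{k+i}$ and $4\ell_k$. Every point followed by a shorter step is within $C\ell_{k+i}$ of the glide's limit. Thus only $O(1+i)$ of the $2^i$ disjoint, equally likely candidates for $I_{k+i}$ lie within $\ell_J$ of $\Gamma$. Averaging over the remaining digits gives

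$$\mathbb EX(\Gamma,k)\le C\sum_{i\ge0}(1+i)2^{-i}\le C.\tag{9}$$

**Step 3: Counting expensive epochs.** Divide the iterations into consecutive epochs of length $n$, with the last possibly shorter. Call an epoch *paid* if it is the first, or if $\delta^x_{j,1}\le\sqrt h$ throughout the preceding epoch. Whether an epoch is paid is known at its start. Let $P$ count the paid epochs.

On the event in Lemma 7, digits are revealed only at time zero and in paid epochs. An epoch starting after iteration $t_0$ reveals at most

$$X(\Gamma,k_{t_0})+\mathbf 1_{\{\tau\text{ lies in the epoch}\}}X(\Gamma',k_{\tau-1})$$

digits. Apply (9) to the first term at time $t_0$, and to the second just before the parameter writes of iteration $\tau$. This gives

$$J/4\le2+C\,\mathbb EP,$$

so $\mathbb EP\ge cJ$. Since $P\le\lceil T/n\rceil$, we obtain $T\ge cnJ$. Moreover,

$$\mathcal B_T(\pi)\ge(\mathbb EP-1)\,n\log\frac{r_x}{\sqrt h}\ge c\log^3\frac1\varepsilon.\qquad\square$$

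## 5 CONCLUSION

Choosing the widths of unbiased writes is enough to make Adam exponentially faster than exact arithmetic on convex objectives of fixed dimension. The second-moment width, which can stay constant in the strongly convex setting, provides the control. The optimal cost has exponent two on the line and exponent three in every higher dimension.

These are complexity results for an idealized oracle. Our constants are large, the policy observes errors exactly, and neither its computation nor the quantization ranges are charged. We have not determined the optimal dependence on $d$, or how far (3) can be weakened.

## REPRODUCIBILITY STATEMENT

Sections 3–4 and Appendices A–C contain all proofs. No claim relies on a simulation.

## A HARD OBJECTIVES AND FORECASTS

This appendix proves the two lemmas used in Proposition 8.

### A.1 Proof of Lemma 6

*Proof.* Define

$$\phi=\max_{0\le k\le J}\phi_k,\qquad \phi_k(u)=a_k+8^{-k}|u-c_k|,\qquad a_0=0,\quad a_{k+1}=a_k+\tfrac23\,8^{-k}\ell_k.$$

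Since $|c_J-c_k|\le2\ell_k/3$, we have $\phi_k(c_J)\le a_J$ for every $k$. Thus

$$\phi(c_J)=a_J,\qquad \phi(u)\ge a_J+8^{-J}|u-c_J|.\tag{10}$$

If $|u-c_k|\ge5\ell_k/6$, then

$$8^k\big(\phi_{k+1}(u)-\phi_k(u)\big)\le\tfrac{35}{48}\ell_k-\tfrac78|u-c_k|\le0,$$

and $|u-c_{k+1}|\ge\ell_k/3\ge5\ell_{k+1}/6$. By induction, $\phi(u)=\max_{j\le k}\phi_j(u)$ at every such point. In particular, $\phi(u)=|u|$ outside $I_0$, and convexity gives $\phi\le\ell_0$ on $I_0$.

For $d\ge2$, let

$$F(x)=\max\{\lambda^2\phi(x^{(1)}),\ \lambda|x^{(1)}-x^{(2)}|\}.$$

For $d=1$, let $F=\lambda^2\phi$. In both cases, $F$ is convex and $2\lambda$-Lipschitz, with a minimizer of norm at most $\sqrt2\ell_0\le R$. We take its Moreau envelope

$$f_\theta(x)=\min_y\Big\{F(y)+\frac L2\|x-y\|^2\Big\}.$$

This function is convex and $L$-smooth, with the same minimum and minimizers as $F$. Its gradient is $L(x-y)$, where the minimizing $y$ is within $2\lambda/L$ of $x$. Hence $f_\theta\in\mathcal F_d$ for small $\varepsilon$, and $\nabla f_\theta(x)$ depends only on $F$ in that ball.

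If $x\notin\mathcal S$, then $|w(y)|\ge\lambda\ell_0$ throughout the ball. There $F(y)=\max\{\lambda^2|y^{(1)}|,\lambda|w(y)|\}$, which proves part 1. Part 2 follows from $2\lambda/L\le\ell_J/6$.

For part 3, the minimizing $y$ satisfies $\|x-y\|\le2\sqrt{\varepsilon/L}$ and $F(y)\le\lambda^2a_J+2\varepsilon$. By (10), $|y^{(1)}-c_J|\le2\cdot8^J\sqrt\varepsilon$. For $d\ge2$, also $|w(y)|\le\lambda\ell_0+2\varepsilon/\lambda$. All three distance bounds are $o(h)$, and $h=o(\ell_J)$. □

### A.2 Proof of Lemma 7

*Proof.* **Step 1: Removing the gradient.** Let $(\tilde x,\tilde m,\tilde v)$ follow (1) with gradient zero and the same realized errors. We call this the *shadow run*. Its second moments, before or after any write, are at most $\bar\rho^2$.

The moment recursions give $\|m_t-\tilde m_t\|+\|v_t-\tilde v_t\|\le C\lambda$, because the projection is nonexpansive. The function $\alpha_t$ is uniformly Lipschitz in $\sqrt v$. Therefore

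$$\|x_t-\tilde x_t\|\le CT\sqrt\lambda\le h/4,\qquad t\le T.\tag{11}$$

In one shadow coordinate, the four writes of iteration $j$ act by

$$(m,v)\mapsto(\beta_1m+\gamma_1\xi,\ \beta_2v+\gamma_2\xi^2),\quad m\mapsto m+\xi,\quad v\mapsto[v+\xi]_+,\quad x\mapsto x-\alpha_j(v)m+\xi.\tag{12}$$

Call a gradient write of radius $\delta$ *erasing* if its input satisfies $\gamma_2\delta^2>\beta_2v$. Call a second-moment write erasing if its output is zero.

**Step 2: Forecasts.** Fix $t_0<t\le t_0+2n$. List the writes of iterations $t_0+1,\dots,t$ in the first two coordinates, or in the only coordinate when $d=1$. There are at most $16n$ writes.

A *pattern* $\Omega$ is a subset of the listed gradient and second-moment writes. There are at most $2^{8n}$ patterns. A write *agrees* with $\Omega$ if it is erasing exactly when it belongs to $\Omega$. Writes of $m$ and $x$ always agree.

Fix a pattern. After $l$ writes, form a forecast by applying the remaining maps (12) with zero errors, setting $v=0$ after each remaining write in $\Omega$. Let $W_l$ be the value of $w$ at the forecast position. The sequence $W_l$ is adapted and ends at $w(\tilde x_t)$.

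Appendix A.3 shows that, conditional on the history and the selected width, $W_{l-1}\ne0$ implies

$$\mathbb P\big(\text{write }l\text{ agrees},\ |W_l|\le u^{16}|W_{l-1}|\big)\le Cu,\qquad 0<u<1.\tag{13}$$

Let $\varphi(W)=\max\{|W|,h\}^{-1/32}$. Integrating (13) gives the conditional bound

$$\mathbb E\big[\varphi(W_l)\mathbf 1_{\{\text{write }l\text{ agrees}\}}\big]\le C\varphi(W_{l-1}).\tag{14}$$

When $|W_{l-1}|\le h$, this bound is immediate.

**Step 3: A union bound.** Fix $l$, iterate (14) from $l$ onward, and apply Markov's inequality. We obtain

$$\mathbb P\big(\text{all writes agree},\ |W_l|>\sqrt h,\ |w(\tilde x_t)|\le h\big)\le C^{16n}h^{1/64}.$$

A parameter write adds $\pm\xi$ to the forecast. If its radius exceeds $\sqrt h$, its conditional expectation satisfies $\mathbb E\varphi(W_l)\le Ch^{-1/64}$. The same probability bound therefore holds with this radius condition in place of $|W_l|>\sqrt h$.

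Summing over $l$, $\Omega$, $t_0$, and $t$ gives at most $T^2C^nh^{1/64}$. This is below $1/4$ if $c_*$ and then $\varepsilon$ are sufficiently small.

Outside this exceptional event, suppose $|w(x_t)|\le h/2$. By (11), $|w(\tilde x_t)|\le h$. All listed parameter radii are then at most $\sqrt h$, proving part 1. For the realized pattern, all forecasts satisfy $|W_l|\le\sqrt h$.

A write in coordinate 1 changes that coordinate's forecast by $W_l-W_{l-1}$. Other writes leave it unchanged. Its initial forecast is consequently within $16n\sqrt h$ of $\tilde x_{t,1}$.

**Step 4: Identifying the glides.** Let $\tau$ be the first iteration after $t_0$ with an erasing write in coordinate 1. The initial forecast for the realized pattern equals

$$y_t(\tau)=\tilde x_{t_0,1}-\tilde m_{t_0,1}\sum_{j=t_0+1}^t\beta_1^{j-t_0}\,\alpha_j\big(\mathbf 1_{\{j<\tau\}}\beta_2^{j-t_0}\tilde v_{t_0,1}\big).$$

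Take $\Gamma=\{y_t(\infty):t\ge t_0\}$ and $\Gamma'=\{y_t(\tau):t\ge t_0\}$. These are glides with the stated measurability, and $y_t(\tau)=y_t(\infty)$ for $t<\tau$. Since $h/4+16n\sqrt h\le\ell_J$ for small $\varepsilon$, part 2 follows. □

### A.3 The one-write estimate

We prove (13). It suffices to treat $u$ below a fixed constant. We use two elementary facts.

- If $\Lambda$ is affine with $\Lambda(0)\ne0$, and $\zeta$ is uniform on $[0,\zeta_1]$, then $\mathbb P(|\Lambda(\zeta)|\le s|\Lambda(0)|)\le4s$. For $s<1/2$, the relevant interval has length at most $4s$ times its distance from zero.
- If $H$ is twice continuously differentiable and $|H''|\ge\mu>0$ on an interval, then $\{|H|\le s\}$ has length at most $6\sqrt{s/\mu}$ there. To see this, split the interval according to whether $|H'|\le\sqrt{s\mu}$.

Consider a write at iteration $j$, before its coordinate's parameter write. If the moments after it are $m$ and $\rho^2$, the forecast displacement of this coordinate is $-m\Psi(\rho)$, where

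$$\Psi(\rho)=\sum_{k=j}^t\frac{\beta_1^{k-j}}{1-\beta_1^k}\cdot\frac{\eta}{\sigma+\chi_k\rho}.\tag{15}$$

Here $\chi_k=0$ if a later write of this coordinate in $\Omega$ precedes the parameter write of iteration $k$. Otherwise $\chi_k=(\beta_2^{k-j}/(1-\beta_2^k))^{1/2}\le\gamma_2^{-1/2}$.

If $\chi_j=0$, then $\Psi$ is constant. Otherwise $\chi_j\ge1$, and uniformly in $j,t,\Omega$,

$$\Psi\asymp1,\qquad -\Psi'\asymp1\qquad\text{on }[0,\bar\rho].\tag{16}$$

**Case 1: Affine writes.** Consider a write of $m$ or $x$, or a gradient write with constant $\Psi$. Then $W_l$ is affine in the error and equals $W_{l-1}$ at zero error. The first fact, applied to each sign, proves (13).

**Case 2: Second-moment writes.** If the write belongs to $\Omega$ and agrees, then $W_l=W_{l-1}$. Otherwise, let $a$ be its input, $\delta$ its radius, and $\Delta=\delta/\sqrt{a+\delta}$.

On agreement, $\rho=\sqrt{a+\xi}$ is positive. Its density there is at most $1/\Delta$, and $|\rho-\sqrt a|\le\sqrt2\Delta$. By (16), $W_l$ is monotone in $\rho$ with slope comparable to $|m|$, and it equals $W_{l-1}$ at $\sqrt a$. The event in (13) is thus empty unless $|W_{l-1}|\le C|m|\Delta$. In that case, it confines $\rho$ to an interval of length at most $Cu^{16}\Delta$. This proves (13).

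**Case 3: Gradient writes with nonconstant $\Psi$.** The width decides whether the write agrees, so assume that it does. Let $(m,v)$ be its input and $\delta$ its radius. Condition on the sign of $\xi$, and put

$$a=\beta_2v,\qquad \zeta=\sqrt{\gamma_2}\,|\xi|,\qquad \zeta_1=\sqrt{\gamma_2}\,\delta,\qquad \rho=\sqrt{a+\zeta^2},\qquad \rho_1=\sqrt{a+\zeta_1^2}.$$

Then $\zeta$ is uniform on $[0,\zeta_1]$. Let $B=1/\Psi$. For some $w_0$ fixed before the write, $\pm W_l=w_0-(\beta_1m+\gamma_1\xi)\Psi(\rho)$. Hence $|W_l|\asymp|H(\zeta)|$ and $|W_{l-1}|\asymp|H_0|$, where

$$H(\zeta)=w_0B(\rho)-\beta_1m\mp\frac{\gamma_1}{\sqrt{\gamma_2}}\zeta,\qquad H_0=\begin{cases}H(0),&\zeta_1^2\le a,\\ w_0B(0)-\beta_1m,&\zeta_1^2>a.\end{cases}$$

After rescaling $u$ by a constant, it suffices to show

$$\mathbb P\big(|H(\zeta)|\le u^{16}|H_0|\big)\le Cu.\tag{17}$$

*The shape of $B$.* By (15), the rational function $\Psi$ has nonzero imaginary part off the real axis. On that axis it has negative derivative away from its poles, and it is positive for $\rho>-\sigma\sqrt{\gamma_2}$. Its zeros are therefore real and simple. Since $B$ grows at most linearly, partial fractions give

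$$B(\rho)=B_0+B_1\rho-\sum_k\frac{\nu_k}{\rho+q_k},\qquad B_1\ge0,\quad \nu_k>0,\quad q_k\ge\sigma\sqrt{\gamma_2}.$$

By (16), $B'\asymp1$ on $[0,\bar\rho]$. Put $\kappa=-B''/B'$. If the sum is empty, then $\kappa\equiv0$. Otherwise, $-B''=2\sum_k\nu_k(\rho+q_k)^{-3}$ shows that $\kappa$ is positive and varies by at most a constant factor on $[0,\bar\rho]$. It also gives $0\le\rho\kappa\le2$ and $-3+c\le\rho B'''/B''\le0$.

Let $\psi(\zeta)=\zeta^2\rho\,\kappa(\rho)$. Either $\psi\equiv0$, or

$$\frac{\zeta\psi'}{\psi}=2+\frac{\zeta^2}{\rho^2}\left(1+\frac{\rho B'''}{B''}+\rho\kappa\right)\in[c,5].\tag{18}$$

*Curvature bounds.* Direct differentiation gives

$$H''(\zeta)=w_0B'(\rho)\rho^{-3}\big(a-\psi(\zeta)\big).$$

Define $M=|w_0|\zeta_1^2\rho_1^{-3}(a+\psi(\zeta_1))$. On $[u\zeta_1,\zeta_1]$, we have $\rho\ge u\rho_1$, so

$$|H''|\le Cu^{-3}M/\zeta_1^2.\tag{19}$$

By (18), the subset of $(0,\zeta_1]$ where $|a-\psi|<u(a+\psi)$ is an interval, possibly empty, of length at most $Cu\zeta_1$. Also, $\psi(\zeta)\ge u^5\psi(\zeta_1)$ for $\zeta\ge u\zeta_1$. On the rest of $[u\zeta_1,\zeta_1]$, which consists of at most two intervals,

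$$|H''|\ge cu^6M/\zeta_1^2.\tag{20}$$

*The tangent line.* Let $\Lambda$ be the tangent line to $H$ at $\zeta_1$. We claim that

$$|\Lambda(0)-H_0|\le CM.\tag{21}$$

If $\zeta_1^2\le a$, then $\rho\asymp\rho_1$ throughout $[0,\zeta_1]$. Thus $|H''|\le CM/\zeta_1^2$ there, and Taylor's theorem gives (21). If $\zeta_1^2>a$, then $\zeta_1\asymp\rho_1$ and

$$\Lambda(0)-H_0=w_0\big[B(\rho_1)-\rho_1B'(\rho_1)-B(0)\big]+w_0B'(\rho_1)\,a/\rho_1.$$

Its absolute value is at most $C|w_0|(\rho_1^2\kappa(\rho_1)+a/\rho_1)\le CM$, as claimed.

*Conclusion.* Suppose first that $M\ge u^8|H_0|$. The event in (17) then implies $|H|\le u^8M$. By (20) and the second fact, its probability is at most $Cu$, including the excluded intervals.

Suppose instead that $M<u^8|H_0|$. By (21), $|\Lambda(0)|\ge|H_0|/2$. By (19), $|H-\Lambda|\le Cu^5|H_0|$ on $[u\zeta_1,\zeta_1]$. On that interval, the event in (17) implies $|\Lambda(\zeta)|\le Cu^5|\Lambda(0)|$. The first fact bounds the total probability by $u+Cu^5$. This proves (17), and hence (13). □

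## B PROOF OF LEMMA 4

*Proof.* Conditions (3) and (4) imply

$$LSA\le2\nu,\qquad LS(N+4)\le\tfrac12,\qquad \kappa_i\le r_m,\qquad V\ge\frac{256(G^2+\sigma^2)}{\gamma_1^4\beta_2^N}.\tag{22}$$

**Step 1: Second moments.** Throughout the block, $|g_{j,i}|\le2G$. An iteration that writes $v$ at level $\delta\le\gamma_2\sigma^2$ maps it to at most $\beta_2v+\gamma_2V/8$.

The input to the first one-bit write lies in $[0,V/4]$, and its radius is $V$. Each coordinate is therefore armed with probability $1/8$. In an armed coordinate, the input to the next write of $v$ is at most $V/2$. If that write uses one bit, it returns zero with conditional probability at least $1/4$. In all cases, $v_{t+2,i}\le2V$, so

$$v_{t+N,i}\le2V\beta_2^{N-2}+V/8\le V/4.$$

**Step 2: Drift.** In an armed coordinate, let $k_i=\xi^m_{t+2,i}\min\{1,\kappa_i/\delta^m_{t+2,i}\}$. In other coordinates, let $k_i=0$. Always $|\xi^m_{t+2,i}-k_i|\le\delta$. In an armed coordinate, $k_i$ is conditionally uniform and centered, with radius in $[\kappa_i/2,\kappa_i]$. Define

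$$S_i=\sum_{j=2}^N\beta_1^{j-2}\alpha_{t+j}(v_{t+j,i})\in[0,S],\qquad \Delta_i=-k_iS_i.$$

Condition on the history through the first-moment write of an armed coordinate. If $z_ik_i>0$, the reset in Step 1 makes the conditional mean of $S_i$ at least $\eta/(4\sigma)=\gamma_1^2S/4$.

If $z_ik_i<0$, all remaining writes of $v$ in this coordinate have level $\delta$. Hence $v_{t+j,i}+\sigma^2\ge\beta_2^NV/4$ for $2\le j\le N$, and (22) gives

$$S_i\le\frac{2\sigma S}{\sqrt{\beta_2^NV}}\le\frac{\gamma_1^2S}{8}.$$

The positive and negative parts of $k_i$ have the same conditional mean, which is at least $\kappa_i/8$. Therefore

$$\mathbb E_t[z_i\Delta_i]\le-\frac18\cdot\frac{\kappa_i}8\cdot\frac{\gamma_1^2S}8\,|z_i|=-4\nu S\kappa_i|z_i|.$$

Also, $\|\Delta\|\le SAu$. For $z\ne0$, we use

$$\|z+\Delta\|\le\|z\|+\frac{\langle z,\Delta\rangle}{\|z\|}+\frac{\|\Delta\|^2}{2\|z\|}.$$

Together with $u\le L\|z\|$ and (22), this yields

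$$\mathbb E_t\|z+\Delta\|-\|z\|\le-4\nu SAu+\tfrac12LS^2A^2u\le-3\nu SAu.\tag{23}$$

For $z=0$, both sides vanish.

**Step 3: Remaining terms.** Put $M=\|m_t\|$ and $\bar g=\max_{t\le j<t+N}\|\nabla f(x_j)\|$. For $1\le j\le N$,

$$m_{t+j}=\beta_1^jm_t+\mathbf 1_{\{j\ge2\}}\beta_1^{j-2}k+e_j,\qquad \|e_j\|\le\bar g+C\delta.$$

Substituting into the parameter update gives

$$\|x_{t+j}-x_t\|\le S(M+Au+N\bar g)+C\delta,\qquad \|x_{t+N}-x_t-\Delta\|\le S(M+N\bar g)+C\delta.$$

By the definition of $\omega$ and the bound $\bar g\le G$,

$$\bar g\le u+LS(M+Au+N\bar g)+C(\omega+\delta).$$

Thus (22) gives $\bar g\le3u+2LSM+C(\omega+\delta)$. Using $4\beta_1^{N-2}\le\nu$ and $3(N+4)=\nu A$, we obtain

$$\begin{aligned}Z^+&\le\|z+\Delta\|+(1+\nu)SM+\nu SAu+(N+4)S\bar g+C\delta\\&\le\|z+\Delta\|+3SM+2\nu SAu+C(\omega+\delta).\end{aligned}$$

Set $D=\|z+\Delta\|-\|z\|+2\nu SAu-SM$. Then $Z+D\ge0$, and (5) holds. We have $|D|\le C(u+M)$, while (23) gives $\mathbb E_tD\le-S(\nu Au+M)$. Finally, (2) implies $u+M\asymp\min\{Z,1\}$, which proves (6). □

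## C PROOF OF PROPOSITION 3

*Proof.* Put $\lambda=4\varepsilon/R$, and let $f$ be the Moreau envelope, as in Appendix A.1, of $\lambda|x^{(1)}-R|$. For small $\varepsilon$, we have $f\in\mathcal F_d$, $\|\nabla f\|\le\lambda$, $f^*=0$, and

$$f(x)\ge\lambda|x^{(1)}-R|-\lambda^2/(2L).$$

We drop the coordinate index. The target accuracy requires $\mathbb Ex_T\ge R/2$, so it suffices to prove $\mathbb Ex_T\le C\lambda T$.

In case 2, the errors have mean zero, so $|\mathbb Em_t|\le\lambda$. The steps $\alpha_t(0)$ are deterministic and bounded, which gives the claim.

In case 1, condition on the schedule. The errors are then independent, and exact arithmetic corresponds to zero radii. Let $(\tilde x,\tilde m,\tilde v)$ be the shadow run of Appendix A.2. Reversing the signs of all $g$, $m$, and $x$ errors shows that $\mathbb E\tilde x_T=0$. Since $|m_t-\tilde m_t|\le\lambda$, bound (2) gives

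$$|x_T-\tilde x_T|\le C\sum_{t\le T}\big(\lambda+|\sqrt{v_t}-\sqrt{\tilde v_t}|\big).\tag{24}$$

Fix the second-moment errors. Then $\sqrt{v_t}$ is a function $Q_t(|g_1|,\dots,|g_t|)$ that is nondecreasing in each argument. Raising argument $k$ from $0$ to $u$ increases $v_t$ by at most $\beta_2^{t-k}u^2$, and hence increases $Q_t$ by at most $\beta_2^{(t-k)/2}u$. We extend $Q_t$ by treating negative arguments as zero.

Put $U_k=|\xi^g_k|$. Both $\sqrt{v_t}$ and $\sqrt{\tilde v_t}$ lie between

$$Q_t(U_1-\lambda,\dots,U_t-\lambda)\quad\text{and}\quad Q_t(U_1+\lambda,\dots,U_t+\lambda).$$

Pass from the first expression to the second one argument at a time. At step $k$, condition on the other arguments and call the resulting one-variable function $Q$. By independence, $U_k$ is still uniform on $[0,\delta_k^g]$. Monotonicity and integration give

$$\mathbb E[Q(U_k+\lambda)-Q(U_k-\lambda)]\le\min\Big\{1,\frac{2\lambda}{\delta_k^g}\Big\}\big(Q(\delta_k^g+\lambda)-Q(0)\big)\le3\lambda\beta_2^{(t-k)/2}.$$

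Summing over $k$ shows that $\mathbb E|\sqrt{v_t}-\sqrt{\tilde v_t}|\le C\lambda$. Inequality (24) now gives $\mathbb Ex_T\le C\lambda T$. □
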